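\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sep}{sep}

\title{Non-Convex Learning with Unlimited Data Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced gradient methods find an $\eps$-stationary point of a smooth non-convex risk from $O(\eps^{-3})$ examples, in any dimension. The matching lower bounds in the literature count derivative evaluations. They leave open whether a learner that works harder on each example could manage with $O(\eps^{-2})$ examples, as it can, up to logarithms, for convex losses. We show that it cannot. Every learning rule needs $\tilde\Omega(\eps^{-3})$ examples, even if it knows the loss function, has unlimited computation, and every individual loss is Lipschitz and smooth. When only the risk is smooth and the gradients have bounded variance, every learning rule needs $\tilde\Omega(\eps^{-4})$ examples, which matches one-pass SGD. This determines the dimension-free sample complexity of finding stationary points in both settings, up to logarithmic factors.
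\end{abstract}

\section{Introduction}

Data is often scarcer than computation. Training pipelines therefore revisit their examples, either over many epochs or by repeating steps on one batch \cite{choi}. The best dimension-free guarantees for non-convex learning make almost no use of this freedom. To find a point where the population gradient has norm at most $\eps$, SGD uses $O(\eps^{-4})$ examples and differentiates each once \cite{ghadimi}. If the individual losses are smooth, SPIDER uses $O(\eps^{-3})$ examples and differentiates each at most twice \cite{fang}.

Arjevani et al.\ \cite{arjevani} proved that these numbers of \emph{gradient evaluations} are optimal, under bounded variance and mean-squared smoothness respectively. The number of \emph{examples} is a different quantity. Foster et al.\ \cite{foster} studied the distinction for convex problems, and showed that there the sample complexity is $\tilde\Theta(\eps^{-2})$. For non-convex problems and unrestricted learners, we know of no earlier lower bound of higher order than the convex one.

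This leaves some basic questions open. \emph{Is the rate $\eps^{-3}$ a statistical limit, or only a limit of gradient methods? Could many epochs, exact proximal steps or a global search over the empirical risk reach $\eps^{-2}$? Does non-convexity have any statistical cost when the goal is only stationarity?}

We answer these questions by proving that the one-pass rates are optimal among all learning rules, up to logarithmic factors.

\subsection{Technical contributions}

Our model is ordinary statistical learning. The loss function is known, and the learner sees $n$ i.i.d.\ examples from an unknown distribution. It may output any function of them. We write $\Delta$ for the initial suboptimality of the risk, $L$ for the smoothness and $G$ for the Lipschitz constant.

\paragraph{Smooth Lipschitz losses.}
We show that $\tilde\Omega(\Delta LG/\eps^3)$ examples are necessary (Theorem~\ref{thm:smooth}). Every loss in the hard instance is $G$-Lipschitz and $L$-smooth on the whole space. The bound therefore also holds under the weaker assumption of mean-squared smoothness.

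\paragraph{Bounded variance.}
If only the risk is required to be $L$-smooth, and the gradients have variance at most $\nu^2$, then $\tilde\Omega(\Delta L\nu^2/\eps^4)$ examples are necessary (Theorem~\ref{thm:variance}). Table~\ref{tab:rates} summarizes both results.

\paragraph{A reduction from sequential games.}
Both bounds follow from one reduction (Theorem~\ref{thm:main}). It turns an $R$-round estimation game into a smooth loss with suboptimality $O(R)$. \emph{Every} approximately stationary point of the risk encodes a good play of the game, so nothing has to be hidden from the learner except the distribution.

\medskip
The dimension of our instances is finite, but more than exponential in $1/\eps$. Our results thus concern dimension-free guarantees. We have not tried to optimize the dimension or the logarithmic factors.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
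\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting} & \textbf{Examples sufficient} & \textbf{Examples necessary}\\
\hline\hline
Convex & $\tilde O(\eps^{-2})$ \cite{foster} & $\Omega(\eps^{-2})$ \cite{foster}\\
\hline
Non-convex, smooth Lipschitz losses & $O(\eps^{-3})$ \cite{fang} & $\tilde\Omega(\eps^{-3})$ (Theorem~\ref{thm:smooth})\\
\hline
Non-convex, bounded variance & $O(\eps^{-4})$ \cite{ghadimi} & $\tilde\Omega(\eps^{-4})$ (Theorem~\ref{thm:variance})\\
\hline
\end{tabular}
\caption{Dimension-free sample complexity of finding an $\eps$-stationary point. The lower bounds apply to all learning rules.}
\label{tab:rates}
\end{table}

\subsection{Motivation and context}

The closest earlier work is the oracle lower bound of \cite{arjevani}, which builds on the chain functions of \cite{carmon}. It allows several queries per example, but it charges for queries, and one rare example determines its whole hard function. Chen et al.\ \cite{chen} recently proved lower bounds for reusable samples, again in terms of the total number of derivative evaluations. In the other direction, uniform convergence of gradients gives the rate $\eps^{-2}$ at a price that grows with the dimension \cite{mei}, and without that price for some structured models \cite{fss}.

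Our statistical argument comes from adaptive data analysis. There, an analyst uses fingerprinting to recognize the examples behind accurate answers, and then asks questions on which those examples are useless \cite{bun,hardt,steinke}. We use a Gaussian form of the fingerprinting identity (see \cite{lyu} for a general treatment). We also use the observation of Attias et al.\ \cite{attias} that an accurate estimate of a high-dimensional mean must correlate with many examples. Livni \cite{livni} transferred adaptive lower bounds to gradient estimation under first-order access, and pointed out that global access to the losses obstructs the transfer. For scalar queries, reuse helps a great deal: $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ examples answer $k$ adaptive queries to accuracy $\alpha$ \cite{gribelyuk}.

On the geometric side, encoding a search problem in all stationary points of a function is familiar from computational complexity \cite{fearnley,hollender}. Negative curvature has been used for oracle lower bounds on manifolds \cite{hamilton,criscitiello}. Our embedding combines Fourier features \cite{rahimi} with the square-root weights used to embed trees in Hilbert space \cite{bourgain}. Our smoothing uses sup-convolution \cite{lasry} and the envelope approach to smooth extension \cite{bernard,azagra}.

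\subsection{The shortcut problem for unrestricted learners}

The rate $\eps^{-3}$ has a simple reading. Descending at slope $\eps$ takes $1/\eps$ stages of unit length. Finding the descent direction at one stage takes $1/\eps^2$ examples. A lower bound must show that the stages cannot share their examples.

An unrestricted learner has two shortcuts. First, it can \emph{look ahead}. The usual fingerprinting attack compares the answers with the true means. If that comparison were built into the loss, the learner could inspect the later stages and read off the means. Second, it can \emph{jump}. If the risk has a last stage, the learner can go there directly and ignore the earlier ones. It can also stop at any saddle point or wrong turn that the construction happens to create.

\subsection{Overview of techniques}

To prevent looking ahead, we give each example an \emph{address}, computed from that example and the past moves alone. The direction that an example reports at the next stage is drawn independently for each address. Almost all of the population shares one address. An example that helped choose a move is correlated with that move, so its address changes, and from then on it reports an irrelevant direction.

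To prevent jumping, we give the risk no last stage. A periodic clock plays the rounds of the game, examines the total score, erases the moves and starts again. There is a descent direction at every point of this cycle, unless the total score is high.

Later stages depend very sensitively on earlier moves, which seems incompatible with smoothness. We therefore work in a hyperbolic metric, in which a move becomes exponentially more expensive to change as time passes. Each round then takes only logarithmic time. Finally, we embed this space in a Euclidean one, and extend the loss without creating stationary points.

\section{Preliminaries}

\subsection{Problem definition}

A loss is a function $f:\R^D\times Z\to\R$, and its risk under a distribution $\cD$ on $Z$ is
\[
F(w)=\E_{z\sim\cD}\,f(w,z).
\]
A function is $L$-smooth if its gradient is $L$-Lipschitz. A point $w$ is $\eps$-stationary if $\|\nabla F(w)\|\le\eps$. A \emph{learning rule} is a measurable, possibly randomized map from $Z^n$ to $\R^D$. It may depend on $f$, but not on $\cD$.

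We write $c$ and $C$ for positive universal constants that may change between occurrences, and $a\lesssim b$ for $a\le Cb$. The Huber function is $\omega(r)=r^2/2$ for $|r|\le1$ and $\omega(r)=|r|-1/2$ otherwise. The function $w\mapsto\omega(\|w\|)$ is convex, $1$-Lipschitz and $1$-smooth.

\subsection{Smooth interpolation}

A function $g$ on $\R^D$ is \emph{$K$-semiconvex} if $g+\frac K2\|\cdot\|^2$ is convex, and \emph{$K$-semiconcave} if $-g$ is $K$-semiconvex. It is standard that a function with both properties is $K$-smooth. We use the following form of Ilmanen's insertion lemma \cite{bernard}.

\begin{lemma}\label{lem:insert}
Let $g^+$ be $K$-semiconcave and $K'$-Lipschitz, with at least one $K$-semiconvex minorant. The supremum $g$ of all such minorants is $K'$-Lipschitz and $K$-smooth.
\end{lemma}

\begin{proof}
The supremum is itself a $K$-semiconvex minorant. For any vector $u$, so are $g(\cdot+u)-K'\|u\|$ and $\frac12\big(g(\cdot+u)+g(\cdot-u)\big)-\frac K2\|u\|^2$. Hence both are at most $g$. The first inequality says that $g$ is $K'$-Lipschitz, and the second that it is $K$-semiconcave.
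\end{proof}

\section{The hard instance}

Our construction starts from a game in which each round asks for a vector correlated with an unknown mean.

\begin{definition}[Game]\label{def:game}
Let $R\ge2$ be an integer, $\sigma\ge1$ and $\rho\ge2$. A \emph{play} is a tuple $x=(x_1,\dots,x_R)$, where each $x_t$ lies in the unit ball of a finite-dimensional Euclidean space. An \emph{$(R,\sigma,\rho)$-game} consists of vectors $v_t(x,z)$ in these spaces such that, for all $t,x,x'$ and $z\in Z$,
\[
\|v_t(x,z)\|\le3\sigma,\qquad
\|v_t(x,z)-v_t(x',z)\|\le3\sigma\sum_{r<t}\rho^{t-r}\|x_r-x'_r\|.
\]
Given $\cD$, let $\bar v_t(x)=\E_z v_t(x,z)$. We call $\cD$ \emph{admissible} if $3/4\le\|\bar v_t(x)\|\le2$ for all $t$ and $x$. The \emph{score} of a play is
\[
S(x)=\sum_{t=1}^R\ip{x_t}{\bar v_t(x)}.
\]
\end{definition}

Since $v_t$ depends only on earlier moves, a player who knows an admissible $\cD$ can score $3R/4$. We will construct a game in which scoring more than $R/4$ requires $\Omega(\sigma^2R)$ examples.

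\subsection{The address game}\label{sec:game}

Let $N=\lceil10^5\sigma^2R\rceil$ and $k=N^6$. Let $d$ be a sufficiently large integer, chosen last. On $\R^d$ we use the normalized inner product $(a,a')=\frac1d\sum_ia_ia'_i$ and its norm $|a|$.

\paragraph{The tree.}
A \emph{label} is a tuple $\ell=(i_1,\dots,i_k,s_1,\dots,s_k,u)\in[d]^k\times\{\pm1\}^k\times[k]$. It defines a linear statistic on $\R^d$ and a rounded version of that statistic:
\[
\ell(a)=\frac1k\sum_{j=1}^ks_ja_{i_j},\qquad Q_\ell(a)=\Big\lfloor N\ell(a)+\frac uk\Big\rfloor.
\]
The set $\cN_t$ of \emph{nodes} at level $t$ consists of all sequences of $t-1$ labels. We write $b\ell$ for the child of node $b$ with label $\ell$.

\paragraph{The examples.}
An example is a table $z$ with one entry $z(b)\in\R^d$ for each node at levels $1,\dots,R$. The distribution $\cD_\mu$ is indexed by vectors $\mu(b,\mathbf c)\in\R^d$, one for each $b\in\cN_t$ and each \emph{address} $\mathbf c\in\mathbb Z^{t-1}$. To draw $z$, draw independent noise vectors $\xi(b)\sim N(0,I_d)$. Start with the empty address at the root, and set
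\begin{equation}\label{eq:example}
z(b)=\mu(b,\mathbf c_z(b))+\sigma\xi(b),\qquad
\mathbf c_z(b\ell)=\big(\mathbf c_z(b),\,Q_\ell(z(b))\big).
\end{equation}
Let $\mu^*(b)$ and $\mathbf c^*(b)$ be the entries and addresses produced by \eqref{eq:example} with no noise. We say that $z$ is \emph{live} at $b$ if $\mathbf c_z(b)=\mathbf c^*(b)$. This notion also makes sense at level $R+1$. An example that is not live at $b$ is not live at any descendant of $b$.

\paragraph{The moves.}
The move $x_t$ lies in the unit ball of $\R^{\cN_t\times[d]}$. A play defines a random path $b_1,\dots,b_{R+1}$ from the root, as follows. Let $\psi_t(b)=\sqrt{\Pr[b_t=b]}$, and for $b\in\cN_t$ put
\begin{equation}\label{eq:action}
a(b)_i=\text{the projection of }\ \frac{\sqrt d\,x_t(b,i)}{1600\,\psi_t(b)}\ \text{ onto }[-\tfrac12,\tfrac12].
\end{equation}
At node $b$, draw $i_1,\dots,i_k$ and $u$ independently and uniformly. Then draw independent signs $s_j$ with means $a(b)_{i_j}$, and move to $b\ell$. Every node has positive probability, so \eqref{eq:action} is well defined. Finally, let
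\[
v_t(x,z)(b,i)=\psi_t(b)\,\hat z(b)_i/\sqrt d,
\]
where $\hat z(b)=z(b)$ if $|z(b)|\le3\sigma$, and $\hat z(b)=0$ otherwise.

\subsection{The clocked energy}\label{sec:energy}

We now turn an arbitrary $(R,\sigma,\rho)$-game into a function to be minimized. Fix an integer $m\ge4$ and let $H=Rm+5$. Rescale plays by $y_t=e^{-tm}x_t$, and let $Y$ be the set of rescaled plays. It is compact and convex, with diameter at most $4e^{-m}$. The state space is
\[
\Omega=Y\times[0,H]\times\R.
\]
A point $p=(y,h,\theta)$ consists of a play, a \emph{depth} and a \emph{clock}. At $p$, we measure a displacement $u=(u_y,u_h,u_\theta)$ by the hyperbolic norm
\begin{equation}\label{eq:norm}
\|u\|_p^2=e^{2h}\|u_y\|^2+u_h^2+u_\theta^2,
\end{equation}
and we write $\|\cdot\|_p^*$ for its dual. Thus $x_t$ is cheap to change until depth $tm$, and exponentially expensive afterwards.

Let $\chi(r)=\sin^2(\pi r/2)$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$ to the right. For $\theta\in[0,4H]$, put $\chi_j(\theta)=\chi(\theta/H-j)$ and
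\[
\beta=\chi_0-\chi_2,\qquad
h_*=2+(H-4)(\chi_1-\chi_3),\qquad
V(\theta)=\frac R4\chi_2(\theta)-\kappa\theta,\qquad \kappa=\frac R{16H}.
\]
The functions $\beta$, $h_*$ and $V$ extend to $4H$-periodic functions with Lipschitz derivatives. In the four quarters of a period, the weight $\beta$ rises, the target depth $h_*$ rises, the weight falls, and the target depth falls.

For a tuple of vectors $v=(v_1,\dots,v_R)$, define
\begin{align}
J^v(y,h)&=\sum_{t=1}^R\chi(h-tm)\big(\ip{x_t}{v_t}-\tfrac12\big),\notag\\
E^v(p)&=-\beta(\theta)J^v(y,h)+8\,\omega\big(h-h_*(\theta)\big)+V(\theta).\label{eq:energy}
\end{align}
The \emph{energy} $E_z(p)$ and the \emph{slope} $\Gamma_z(p)$ of an example are the value and the differential of $E^v$ at $p$, for $v=(v_t(x,z))_t$. The slope is computed with $v$ held fixed. It is therefore only an approximate derivative of $E_z$, in the following sense.

\begin{definition}[Regular pairs and critical points]
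Let $E$ be a function on $\Omega$, and let $\Gamma(p)$ be a linear functional for each $p\in\Omega$. The pair $(E,\Gamma)$ is \emph{$(B,\tau)$-regular} if, for all $p,p'\in\Omega$ with $\|p'-p\|_p\le1$,
\begin{gather*}
\|\Gamma(p)\|_p^*\le B,\qquad \|\Gamma(p')-\Gamma(p)\|_p^*\le B\|p'-p\|_p+\tau,\\
\big|E(p')-E(p)-\Gamma(p)[p'-p]\big|\le B\|p'-p\|_p^2+\tau.
\end{gather*}
A point $p$ is \emph{$\eta$-critical} for $\Gamma$ if $\Gamma(p)[p'-p]\ge-\eta\|p'-p\|_p$ for all $p'\in\Omega$.
\end{definition}

\section{Lower bounds for all learning rules}

We analyze the geometry of the construction separately from its statistics. Write $\bar E=\E_zE_z$ and $\bar\Gamma=\E_z\Gamma_z$. The first two lemmas are proved in Appendix~\ref{app:energy}, and the third in Appendix~\ref{app:flat}.

\begin{lemma}[Regularity of the energy]\label{lem:regular}
Every pair $(E_z,\Gamma_z)$ is $(C\sigma,\;C\sigma\rho Re^{-m})$-regular, provided that $e^m\ge2\rho$. If $\cD$ is admissible, then $\|\bar\Gamma(p)\|_p^*\le B_0$ for all $p$, where $B_0$ is a universal constant. In that case also $\bar E(0,2,0)-\inf\bar E\le3R$.
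\end{lemma}

\begin{lemma}[Critical points have high score]\label{lem:critical}
Let $\cD$ be admissible and $\eta=(3200m)^{-2}$. If $p$ is $\eta$-critical for $\bar\Gamma$, then its play satisfies $S(x)>R/4$.
\end{lemma}

\begin{lemma}[Flattening]\label{lem:flat}
Let $Y$ have diameter at most a small universal constant, and let $\Lambda=\sqrt{\log H}$. Let $B\ge1$, $\eta\in(0,1]$ and $\tau\le c\eta^2/(B\Lambda^2)$. There are maps $\Psi:\Omega\to\R^D$ and $\pi:\R^D\to\Omega$, and a rule that assigns to each $(B,\tau)$-regular pair a function on $\R^D$, with the following properties.

Each assigned function is $(CB\Lambda^3/\eta)$-Lipschitz and $(CB\Lambda^3/\eta)$-smooth. Moreover, consider a random regular pair with bounded energy and $\|\bar\Gamma(p)\|_p^*\le B_0$ for all $p$, and let $F$ be the mean of its assigned function. Then:
\begin{enumerate}
\item[(i)] $F(\Psi(p))-\inf F\le\bar E(p)-\inf\bar E+C$ for all $p\in\Omega$;
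\item[(ii)] if $\|\nabla F(w)\|\le c\eta/\Lambda$, then $\pi(w)$ is $\eta$-critical for $\bar\Gamma$.
\end{enumerate}
\end{lemma}

The tolerance in (ii) does not depend on $B$. This is what allows the individual losses to be much noisier than the risk. Together, the three lemmas give our reduction.

\begin{theorem}[From games to losses]\label{thm:main}
Fix an $(R,\sigma,\rho)$-game and an integer $m\ge C\log(\sigma\rho R)$. There is a loss $f$, with every $f(\cdot,z)$ both $C\sigma m^4$-Lipschitz and $C\sigma m^4$-smooth, and there is a map $\hat x$ from $\R^D$ to plays, such that for every admissible $\cD$,
\[
F(0)-\inf F\le CR,\qquad\text{and}\qquad
\|\nabla F(w)\|\le c\,m^{-3}\ \Longrightarrow\ S(\hat x(w))>R/4.
\]
\end{theorem}

\begin{proof}
Take $\eta=(3200m)^{-2}$, and take $B=C\sigma$ and $\tau=C\sigma\rho Re^{-m}$ from Lemma~\ref{lem:regular}. We have $\Lambda^2=\log(Rm+5)\lesssim m$. The condition on $\tau$ in Lemma~\ref{lem:flat} therefore follows from $\sigma^2\rho R\,m^5e^{-m}\le c$. This inequality, the bound $e^m\ge2\rho$, and the condition on the diameter of $Y$ all hold by our choice of $m$.

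Let $f(\cdot,z)$ be the function assigned to $(E_z,\Gamma_z)$, and let $\hat x(w)$ be the play in $\pi(w)$. Translate $\R^D$ so that $\Psi(0,2,0)$ is the origin. The Lipschitz and smoothness bounds follow from $B\Lambda^3/\eta\lesssim\sigma m^4$. The suboptimality bound follows from Lemma~\ref{lem:flat}(i) and Lemma~\ref{lem:regular}. Since $\eta/\Lambda\gtrsim m^{-3}$, the implication follows from Lemma~\ref{lem:flat}(ii) and Lemma~\ref{lem:critical}.
\end{proof}

We apply Theorem~\ref{thm:main} to the address game, whose properties are proved in Appendix~\ref{app:game}.

\begin{lemma}[Hardness of the address game]\label{lem:game}
Let $R\ge2$ and $\sigma\ge1$. For sufficiently large $d$, the address game is an $(R,\sigma,\rho)$-game with $\rho=1+N^3$, and the following holds. For every randomized rule that maps $n\le10^{-9}\sigma^2R$ examples to a play $x$, there is an admissible $\cD_\mu$ under which $\Pr[S(x)>R/4]\le1/20$.
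\end{lemma}

Our two lower bounds now follow by rescaling, which we carry out in Appendix~\ref{app:theorems}.

\subsection{Smooth Lipschitz losses}

\begin{theorem}[Smooth Lipschitz losses]\label{thm:smooth}
Let $\Delta,L,G,\eps>0$ and $\cL=\log(3+G/\eps+\Delta L/\eps^2)$. Suppose that $\eps\le c\min\{G,\Delta L/G\}/\cL^7$. There is a finite dimension $D$ and a loss $f$, with every $f(\cdot,z)$ being $G$-Lipschitz and $L$-smooth on $\R^D$, such that the following holds. For every learning rule that uses
\[
n\le c\,\frac{\Delta LG}{\eps^3\cL^{17}}
\]
examples, there is a distribution with $F(0)-\inf F\le\Delta$ under which its output is $\eps$-stationary with probability at most $1/10$.
\end{theorem}

On this class, SPIDER achieves $\E\|\nabla F\|\le\eps$ with $O(\Delta LG/\eps^3+G^2/\eps^2)$ examples \cite{fang}. The first term dominates in the range of the theorem, so the sample complexity is $\tilde\Theta(\Delta LG/\eps^3)$. With unit parameters, the minimax gradient norm is $\tilde\Theta(n^{-1/3})$.

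\subsection{Bounded variance}

\begin{theorem}[Bounded variance]\label{thm:variance}
Let $\Delta,L,\nu,\eps>0$ and $\cL=\log(3+\Delta L/\eps^2)$. Suppose that $\eps\le c\min\{\nu,\sqrt{\Delta L}\}/\cL^7$. There is a finite dimension $D$ and a differentiable loss $f$ such that the following holds. For every learning rule that uses
\[
n\le c\,\frac{\Delta L\nu^2}{\eps^4\cL^{24}}
\]
examples, there is a distribution under which its output is $\eps$-stationary with probability at most $1/10$. Under this distribution, $F$ is $L$-smooth, $F(0)-\inf F\le\Delta$, and $\E_z\|\nabla f(w,z)-\nabla F(w)\|^2\le\nu^2$ for all $w$.
\end{theorem}

Up to the logarithmic factor, this matches the $O(\Delta L/\eps^2+\Delta L\nu^2/\eps^4)$ examples used by one-pass SGD \cite{ghadimi}.

\section{Conclusion}

We have shown that the rates $\eps^{-3}$ and $\eps^{-4}$ for non-convex stationarity are statistical limits. In the worst case over dimensions, reusing data saves at most logarithmic factors, however much computation is spent. The main question left open is how the sample complexity depends on the dimension. In particular, our proof does not show whether dimension polynomial in $1/\eps$ is enough for the same lower bounds.

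\appendix

\section{Proofs for the address game}\label{app:game}

This section proves Lemma~\ref{lem:game}. We hold $R$ and $\sigma$ fixed, and $o(1)$ refers to $d\to\infty$. All such terms are uniform over plays and learners. The number of nodes is polynomial in $d$.

\paragraph{Step 1: the construction is a game.}
Since $\psi_t$ is a unit vector, $\|v_t(x,z)\|\le3\sigma$. For two plays $x,x'$, we likewise have $\|v_t(x,z)-v_t(x',z)\|\le3\sigma\|\psi_t-\psi'_t\|$.

The map $a\mapsto\big(\sqrt{(1+a)/2},\sqrt{(1-a)/2}\big)$ is $1$-Lipschitz on $[-\frac12,\frac12]$, and squared Hellinger distance is subadditive over products. Hence the square roots of the two label distributions at $b$ are at Euclidean distance at most $\sqrt k\,|a(b)-a'(b)|$. It follows that
\[
\|\psi_{t+1}-\psi'_{t+1}\|\le\|\psi_t-\psi'_t\|+\sqrt k\,\Big(\sum_{b\in\cN_t}\psi_t(b)^2|a(b)-a'(b)|^2\Big)^{1/2}.
\]
The product $\psi_t(b)a(b)_i$ is the projection of $\sqrt d\,x_t(b,i)/1600$ onto $[-\psi_t(b)/2,\psi_t(b)/2]$. Therefore
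\[
\psi_t(b)\,|a(b)_i-a'(b)_i|\le\sqrt d\,|x_t(b,i)-x'_t(b,i)|+|\psi_t(b)-\psi'_t(b)|.
\]
Combining the two displays gives $\|\psi_{t+1}-\psi'_{t+1}\|\le\rho\,(\|\psi_t-\psi'_t\|+\|x_t-x'_t\|)$, with $\rho=1+\sqrt k$. Since $\psi_1=\psi'_1$, induction gives the bound in Definition~\ref{def:game}.

\paragraph{Step 2: admissibility.}
Draw all the vectors $\mu(b,\mathbf c)$ independently from $N(0,I_d)$. The address $\mathbf c^*(b)$ depends only on the vectors at strict ancestors of $b$, so $\mu^*(b)\sim N(0,I_d)$. Call $\mu$ \emph{typical} if, at every node,
\[
0.9\le|\mu^*(b)|\le1.1\qquad\text{and}\qquad\frac1d\sum_i\mu^*(b)_i^4\le4.
\]
Each condition fails with probability smaller than any power of $1/d$. So $\mu$ is typical with probability $1-o(1)$.

Fix a typical $\mu$ and any play $x$. Draw the path of $x$ and an independent example $z\sim\cD_\mu$. If $z$ is live at $b$ but not at $b\ell$, then
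\[
Q_\ell\big(\mu^*(b)+\sigma\xi(b)\big)\ne Q_\ell\big(\mu^*(b)\big).
\]
Over the uniform shift $u$, this has probability at most $N\sigma|\ell(\xi(b))|+1/k$. The noise is independent of the label, so $\E\,\ell(\xi(b))^2\le1/k+1/d\le2/k$ for $d\ge k$. Let $\delta(b)$ be the probability that $z$ is not live at $b$. Summing along the path gives
\[
\E\,\delta(b_t)\le R\big(N\sigma\sqrt{2/k}+1/k\big)\le2\sigma R/N^2.
\]

When $z$ is live at $b$, we have $z(b)=\mu^*(b)+\sigma\xi(b)$. Truncating this Gaussian vector at norm $3\sigma$ changes its mean by $o(1)$. Thus $|\E_z\hat z(b)-\mu^*(b)|\le6\sigma\delta(b)+o(1)$. Define $v_t^*(x)(b,i)=\psi_t(b)\mu^*(b)_i/\sqrt d$. Using $\delta^2\le\delta$, we obtain
\begin{equation}\label{eq:close}
\|\bar v_t(x)-v_t^*(x)\|\le6\sigma\sqrt{2\sigma R}/N+o(1)\le1/100.
\end{equation}
Since $0.9\le\|v_t^*(x)\|\le1.1$, the distribution $\cD_\mu$ is admissible.

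\paragraph{Step 3: the score along the path.}
Keep $\mu$ and $x$ fixed. Let $X=\sqrt d\,x_t(b_t,i)/\psi_t(b_t)$, with $i$ uniform on $[d]$. Then $\E X^2\le1$ and $\ip{x_t}{v_t^*(x)}=\E[X\mu^*(b_t)_i]$. By \eqref{eq:action}, $|X-1600\,a(b_t)_i|\le|X|\,\mathbf 1\{|X|>800\}$. H\"older's inequality and typicality give
\[
\E\big[|X|\,\mathbf 1\{|X|>800\}\,|\mu^*(b_t)_i|\big]\le(800^{-2})^{1/4}\cdot4^{1/4}=1/20.
\]
Together with \eqref{eq:close}, this shows that every play satisfies
\begin{equation}\label{eq:score}
S(x)\le0.06R+1600\sum_{t=1}^R\E_{b_t}\big(a(b_t),\mu^*(b_t)\big).
\end{equation}

\paragraph{Step 4: fingerprinting.}
Now let $\mu$ be random again. Let $z_1,\dots,z_n$ be the sample, with noise vectors $\xi_1,\dots,\xi_n$, and let $x$ be the learner's play. Let $I(b)$ be the set of indices of the examples that are live at $b$, and define
\[
\zeta(b)=\sigma^2\mu^*(b)-\sigma\sum_{j\in I(b)}\xi_j(b).
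\]

Fix $b$, and condition on all the Gaussian vectors attached to nodes other than $b$. This fixes every address at $b$, and hence also $I(b)$. The vectors $\zeta(b),z_1(b),\dots,z_n(b)$ are now jointly Gaussian and centered. For $j\in I(b)$, the cross-covariance of $\zeta(b)$ and $z_j(b)$ is $(\sigma^2-\sigma^2)I_d=0$. For $j\notin I(b)$, the two vectors involve disjoint sets of variables. So $\zeta(b)$ is independent of $(z_j(b))_{j\le n}$.

By \eqref{eq:example}, every other entry of the sample is a function of $(z_j(b))_{j\le n}$ and the conditioned variables. Hence $\zeta(b)$ is conditionally independent of the \emph{entire} sample, and therefore of $a(b)$. This is why looking ahead does not help the learner.

Consequently, $(a(b),\zeta(b))$ is conditionally a centered Gaussian with variance at most $\sigma^2(\sigma^2+n)/d$. We combine its tail bound with the standard bound on the norm of an $n\times d$ Gaussian matrix, and take a union bound over nodes. With probability $1-o(1)$, the parameter $\mu$ is typical and every node satisfies
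\begin{equation}\label{eq:good}
|(a(b),\zeta(b))|\le\frac1N,\qquad
\sum_{j=1}^n(a',\xi_j(b))^2\le2|a'|^2\quad\text{for all }a'\in\R^d.
\end{equation}
Fix such an outcome. In particular, $|\xi_j(b)|^2\le2$ for all $j$ and $b$.

Say that example $j$ is \emph{marked} at $b$ if $j\in I(b)$ and $\sigma(a(b),\xi_j(b))>2/N$. Let $K(b)$ be the number of examples marked at $b$. Apply \eqref{eq:good}, and use Cauchy--Schwarz on the marked terms:
\begin{equation}\label{eq:marks}
\sigma^2\big(a(b),\mu^*(b)\big)\le\frac1N+\sum_{j\in I(b)}\sigma\big(a(b),\xi_j(b)\big)\le\frac{2n+1}N+\sigma\sqrt{K(b)}.
\end{equation}

\paragraph{Step 5: marked examples are lost.}
Draw the path of the learner's play, with the sample held fixed. Suppose that example $j$ is marked at the current node $b$. Over the next label $\ell$, the variable $\sigma\ell(\xi_j(b))$ has mean greater than $2/N$ and variance at most $2\sigma^2/k$. The example stays live only if this variable has absolute value less than $1/N$. By Chebyshev's inequality, that has probability at most $2\sigma^2N^2/k\le1/2$.

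Each example stops being live at most once, so $\sum_t\E K(b_t)\le2n$. By Cauchy--Schwarz, $\sum_t\E\sqrt{K(b_t)}\le\sqrt{2nR}$. Substituting \eqref{eq:marks} into \eqref{eq:score}, and using $n\le10^{-9}\sigma^2R$, we get
\[
S(x)\le0.06R+1600\Big(3\cdot10^{-5}R+\frac{\sqrt{2nR}}\sigma\Big)<\frac R4.
\]
For large $d$, the event that $\mu$ is typical and $S(x)<R/4$ thus has probability at least $19/20$. By averaging, some fixed typical $\mu$ has $\Pr[S(x)>R/4]\le1/20$. \qed

\section{Proofs for the clocked energy}\label{app:energy}

The function $E^v$ is affine in $v$. Hence $\bar E(p)$ and $\bar\Gamma(p)$ are its value and differential at $p$, for $v=\bar v(x)=(\bar v_t(x))_t$. Note also that at any depth $h$, at most one of the derivatives $\chi'(h-tm)$ is nonzero.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Fix $p=(y,h,\theta)$, and consider points $p'\in\Omega$ with $\|p'-p\|_p\le1$. At these points, only the rounds with $tm\le h+1$ contribute to $J^v$ or its derivatives. Call these rounds \emph{open}.

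Let $v$ be fixed, with $\|v_t\|\le M$ for all open $t$. The part of $E^v$ that is linear in $v$ is
\[
-\beta(\theta')\sum_{t\text{ open}}\chi(h'-tm)\,e^{tm}\ip{y'_t}{v_t}.
\]
Its absolute value is at most $RM$. In the norm $\|\cdot\|_p$, its first and second derivatives are $O(M)$, for the following reasons.
\begin{itemize}
\item It is linear in $y'$, and a derivative in $y'$ has norm at most $Me^{-h}(\sum_{t\text{ open}}e^{2tm})^{1/2}\lesssim M$.
\item A derivative in $h'$ leaves at most one term of the sum.
\item A derivative in $\theta'$ contributes a factor $O(1/H)$, and $R\le H$.
\end{itemize}
The rest of $E^v$ has first and second derivatives of size $O(1)$. (Second derivatives are meant almost everywhere; the first derivatives are Lipschitz.)

Taking $M=3\sigma$ bounds the first two derivatives of $E^v$ by $C\sigma$. Taking $M=2$ gives the bound $B_0$ on $\bar\Gamma$.

It remains to account for the change in $v$ between $p$ and $p'$. If $t$ is open and $r<t$, then $\|x_r-x'_r\|\le e^{rm-h}\le e^{1-(t-r)m}$. By Definition~\ref{def:game} and $e^m\ge2\rho$,
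\[
\|v_t(x,z)-v_t(x',z)\|\lesssim\sigma\rho e^{-m}.
\]
By the bounds above, this changes the value and the differential of $E^v$ at $p'$ by $O(\sigma\rho Re^{-m})$. Regularity follows.

Finally, $\bar E(0,2,0)=0$. For admissible $\cD$ we have $|J^{\bar v}|\le5R/2$ and $V\ge-R/4$, so $\bar E\ge-3R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critical}]
Write $J$ for $J^v$, with $v$ held fixed at $\bar v(x)$. Then $|\partial_hJ|\le\frac\pi2\cdot\frac52<4$. Since $H\le2Rm$, we have $\kappa\ge1/(32m)$, and so $\eta\le(\kappa/100)^2$.

If $|h-h_*(\theta)|>1$, then moving $h$ toward $h_*(\theta)$ is feasible and has slope at most $4-8$. This contradicts criticality. Hence $|h-h_*(\theta)|\le1$, and in particular $1\le h\le H-1$.

The direction $u=(0,h_*'(\theta),1)$ is therefore feasible. It has $\|u\|_p\le2$, since $|h_*'|\le\pi/2$. The Huber term in \eqref{eq:energy} has zero derivative along $u$. So criticality gives
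\begin{equation}\label{eq:forward}
-2\eta\le\bar\Gamma(p)[u]=-\beta'J-\beta h_*'\,\partial_hJ+V'.
\end{equation}
We consider the four quarters of the period, leaving the third for last.

In the first quarter, $h_*'=0$. Also $h\le3<m$, so $J=0$. In the fourth quarter, $\beta=\beta'=0$. In both cases the right side of \eqref{eq:forward} equals $-\kappa<-2\eta$, which is impossible.

In the second quarter, $\beta=1$, $\beta'=0$ and $0\le h_*'\le\pi/2$. We claim that $\partial_hJ\ge-40\sqrt\eta$. This is clear unless some round $t$ has $tm\le h\le tm+1$ and $\ip{x_t}{\bar v_t}<1/2$. In that case, replacing $x_t$ by $\bar v_t/\|\bar v_t\|$ is a feasible displacement of norm at most $2e<6$. Its slope is
\[
-\chi(h-tm)\big(\|\bar v_t\|-\ip{x_t}{\bar v_t}\big)\le-\chi(h-tm)/4.
\]
Criticality forces $\chi(h-tm)\le24\eta$. Since $\chi'\le\pi\sqrt\chi$, we get $\chi'(h-tm)\le16\sqrt\eta$, which proves the claim. The right side of \eqref{eq:forward} is then at most $63\sqrt\eta-\kappa<-2\eta$, which is again impossible.

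So $\theta$ lies in the third quarter. There $h_*'=0$, and $h\ge H-3>Rm+1$, so that $J=S(x)-R/2$. Inequality \eqref{eq:forward} becomes
\[
\chi_2'(\theta)\big(S(x)-R/4\big)\ge\kappa-2\eta>0.
\]
As $\chi_2'\ge0$, we conclude that $S(x)>R/4$.
\end{proof}

\section{Proof of the flattening lemma}\label{app:flat}

We embed $\Omega$ in a Euclidean space, construct a penalty whose gradient is small only near the image, and extend each energy to the whole space.

\subsection{The embedding}

Let $\gamma$ be a random vector in the space containing $Y$. Its coordinates are independent, and each is $M^{-1/2}$ times a sum of $M=\lceil e^{2H}\rceil$ independent uniform signs. Define
\[
\phi(y)=\big(\cos\ip\gamma y,\ \sin\ip\gamma y\big),
\]
viewed as a vector in the $L^2$ space of the law of $\gamma$. This space has finite dimension. Direct computation gives
\[
\|\phi\|=1,\qquad \dd\phi[u]\perp\phi,\qquad\|\dd\phi[u]\|=\|u\|,\qquad\|\dd^2\phi[u,u']\|\le\sqrt3\,\|u\|\|u'\|.
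\]
Moreover, $\ip{\phi(y)}{\phi(y')}=\prod_i\cos^M\big((y_i-y'_i)/\sqrt M\big)$. When $\|y-y'\|\le e^H$, this lies between $0$ and $e^{-\|y-y'\|^2/2}$.

Fix a nondecreasing $C^2$ function $\alpha$ with $\alpha(r)=0$ for $r\le0$ and $\alpha(r)=\sqrt r$ for $r\ge1$. Our embedding is
\[
\Psi(y,h,\theta)=\Big(h,\ \theta,\ \big(\alpha(h-j)\,\phi(e^jy)\big)_{j=-1}^H\Big)\in\R^D.
\]
We compare its distances with
\[
\sep(p,p')=|h-h'|+|\theta-\theta'|+\log\big(1+e^{\max\{h,h'\}}\|y-y'\|\big).
\]

\begin{lemma}\label{lem:geometry}
The following hold for all $p,p'\in\Omega$.
\begin{enumerate}
\item[(a)] $\|u\|_p\lesssim\|\dd\Psi(p)[u]\|\lesssim\Lambda\|u\|_p$ and $\|\dd^2\Psi(p)[u,u']\|\lesssim\|u\|_p\|u'\|_p$.
\item[(b)] Some path in $\Omega$ from $p$ to $p'$ has at most four segments, each changing only one of $y,h,\theta$, and has length at most $3\sep(p,p')$ in the metric \eqref{eq:norm}.
\item[(c)] $\sep(p,p')\lesssim\|\Psi(p)-\Psi(p')\|\lesssim\Lambda\sep(p,p')$.
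\item[(d)] If $\theta=\theta'$ and $h\ge h'$, then $\ip{\Psi(p)-\Psi(p')}{\partial_h\Psi(p)}\gtrsim\omega(\sep(p,p'))$.
\item[(e)] If $r=\|\Psi(p)-\Psi(p')\|$ is at most a small universal constant, then $\|p'-p\|_p\le\min\{1,Cr\}$ and $\|\Psi(p')-\Psi(p)-\dd\Psi(p)[p'-p]\|\lesssim r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By orthogonality,
\[
\|\dd\Psi(p)[u]\|^2=u_\theta^2+u_h^2\Big(1+\sum_j\alpha'(h-j)^2\Big)+\|u_y\|^2\sum_j\alpha(h-j)^2e^{2j}.
\]
The first sum is $O(\log H)$. The second is $\Theta(e^{2h})$, with the lower bound coming from $j=\lfloor h\rfloor-1$. For the second derivatives, use
\[
\sum_j\alpha''(h-j)^2\lesssim1,\qquad\sum_j\alpha'(h-j)^2e^{2j}\lesssim e^{2h},\qquad\sum_j\alpha(h-j)^2e^{4j}\lesssim e^{4h}.
\]

For (b)--(d), assume that $h\ge h'$, and let $s=\log(1+e^h\|y-y'\|)$.

(b) If $s\le1$, first change $y$ at depth $h$, at cost $e^s-1\le2s$. Then change $h$ and $\theta$. If $s>1$, first move to depth $\max\{0,h-s\}$, where changing $y$ costs at most $1$. Then move to depth $h'$ and change $\theta$.

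(c) The upper bound follows from (a) and (b). For the lower bound, let $k_j=\ip{\phi(e^jy)}{\phi(e^jy')}\in[0,1]$. We have $1-k_j\gtrsim\min\{1,e^{2j}\|y-y'\|^2\}$, and we claim that
\begin{equation}\label{eq:scales}
\sum_{j\le h-1}(1-k_j)\gtrsim\omega(s),\qquad\sum_{j\le h-1}(h-j)(1-k_j)\gtrsim s^2.
\end{equation}
If $s\le6$, the term $j=\lfloor h\rfloor-1$ gives both bounds. If $s>6$, there are at least $s/2$ integers $j$ in $[h-s+1,h-1]$. Each has $e^j\|y-y'\|\ge1$, and is therefore nonnegative. These terms give both bounds.

For $j\le h-1$, block $j$ of $\Psi(p)-\Psi(p')$ has squared norm at least $\alpha(h-j)^2(1-k_j^2)\ge(h-j)(1-k_j)$. Now use the second bound in \eqref{eq:scales}, together with the coordinates $h$ and $\theta$.

(d) The inner product equals
\[
(h-h')+\sum_j\alpha'(h-j)\big(\alpha(h-j)-\alpha(h'-j)k_j\big).
\]
Since $\alpha$ is nondecreasing and $\alpha\alpha'=1/2$ on $[1,\infty)$, this is at least $(h-h')+\frac12\sum_{j\le h-1}(1-k_j)$. Now use the first bound in \eqref{eq:scales}.

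(e) By (c), $\sep(p,p')\lesssim r$. When $\sep(p,p')\le1$, we have $\|p'-p\|_p\le2\sep(p,p')$. The remainder bound then follows from (a) and Taylor's theorem.
\end{proof}

\subsection{The penalty}

The set $\mathcal M=\Psi(\Omega)$ is closed. Define
\[
U_0(w)=\omega\big(\operatorname{dist}(w,\mathcal M)\big),\qquad
U(w)=\max_{w'}\big\{U_0(w')-\|w'-w\|^2\big\}.
\]
As a minimum of $1$-Lipschitz, $1$-smooth functions, $U_0$ is $1$-Lipschitz and $1$-semiconcave. Thus $\|\cdot\|^2-U_0$ is $1$-strongly convex, and $U(w)+\|w\|^2$ is its convex conjugate evaluated at $2w$. It follows that the maximizer $w'$ is unique, that $\nabla U(w)=2(w'-w)$, and that $U$ is $2$-smooth. It is also immediate that $U$ is $1$-Lipschitz, that $U\ge U_0$, and that $U=0$ on $\mathcal M$.

\begin{lemma}\label{lem:penalty}
If $\|\nabla U(w)\|\le c/\Lambda^3$, then there is a point $p=\pi(w)\in\Omega$ such that
\[
\nabla U(w)=2\big(w-\Psi(p)\big),\qquad
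\ip{\nabla U(w)}{\dd\Psi(p)[p'-p]}\le0\quad\text{for all }p'\in\Omega.
\]
\end{lemma}

\begin{proof}
Let $w'$ be the maximizer and $r=\operatorname{dist}(w',\mathcal M)$. Since $\Omega$ is convex, every nearest point $\Psi(p)$ to $w'$ satisfies
\begin{equation}\label{eq:normal}
\ip{w'-\Psi(p)}{\dd\Psi(p)[p'-p]}\le0\quad\text{for all }p'\in\Omega.
\end{equation}
By Danskin's theorem and the optimality of $w'$, some finite convex combination $\bar w=\sum_i\lambda_i\Psi(p_i)$ of nearest points satisfies
\[
\nabla U(w)=2(w'-w)=\frac{w'-\bar w}{\max\{1,r\}}.
\]
All the $p_i$ have the same clock value, namely the clock coordinate of $w'$. Let $p_1$ have the greatest depth $h_1$ among them. Put $\delta=\|w'-\bar w\|$, so that $\delta\le c\max\{1,r\}/\Lambda^3$.

We first show that $r$ is small. If $h_1=0$, then all the $p_i$ have depth $0$, and Lemma~\ref{lem:geometry}(a) gives $r\le\delta+C\operatorname{diam}Y$. If $h_1>0$, then decreasing the depth is feasible, so \eqref{eq:normal} gives $\ip{w'-\Psi(p_1)}{\partial_h\Psi(p_1)}\ge0$. By Jensen's inequality and Lemma~\ref{lem:geometry}(d,a),
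\[
\omega\Big(\sum_i\lambda_i\sep(p_1,p_i)\Big)\lesssim\ip{\Psi(p_1)-\bar w}{\partial_h\Psi(p_1)}\le\ip{w'-\bar w}{\partial_h\Psi(p_1)}\lesssim\Lambda\delta.
\]
By Lemma~\ref{lem:geometry}(c), this yields
\[
r\le\delta+\|\bar w-\Psi(p_1)\|\le\delta+C\Lambda\big(\Lambda\delta+\sqrt{\Lambda\delta}\big).
\]
In either case, $r\le C(\sqrt c+\operatorname{diam}Y)\max\{1,r\}$. So $r$ is below any prescribed universal constant, once $c$ and $\operatorname{diam}Y$ are small enough.

Next, suppose that two nearest points $\Psi(p)$ and $\Psi(p')$ are at distance $s$, so that $s\le2r$. By \eqref{eq:normal} and Lemma~\ref{lem:geometry}(e),
\[
s^2/2=\ip{w'-\Psi(p)}{\Psi(p')-\Psi(p)}\le Crs^2.
\]
For small $r$ this forces $s=0$, so the nearest point $\Psi(p)$ is unique. Then $\nabla U(w)=2(w'-w)=w'-\Psi(p)$. The first claim follows by eliminating $w'$, and the second is \eqref{eq:normal}.
\end{proof}

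At all other points $w$, we let $\pi(w)$ be a fixed point of $\Omega$.

\subsection{The extension}

Let $(E,\Gamma)$ be $(B,\tau)$-regular, with $\tau\le1\le B$. Let $q(p)\in\R^D$ be the vector of least norm that satisfies
\[
\ip{q(p)}{\dd\Psi(p)[u]}=\Gamma(p)[u]\quad\text{for all }u.
\]
It depends linearly on $\Gamma(p)$, and Lemma~\ref{lem:geometry}(a) gives $\|q(p)\|\lesssim\|\Gamma(p)\|_p^*$. Define
\[
T_p(w)=E(p)+\ip{q(p)}{w-\Psi(p)},\qquad\omega_p(w)=\omega(\|w-\Psi(p)\|).
\]

\begin{lemma}\label{lem:extend}
There is a $CB$-Lipschitz, $CB$-smooth function $g$ on $\R^D$ such that, for all $p\in\Omega$,
\[
T_p-CB\,\omega_p\le g\le T_p+CB\,\omega_p+C\tau,\qquad
\|\nabla g(\Psi(p))-q(p)\|\lesssim\sqrt{B\tau}.
\]
\end{lemma}

\begin{proof}
We first compare the data at two points $p,p'$. Let $r=\|\Psi(p)-\Psi(p')\|$. Cut the path of Lemma~\ref{lem:geometry}(b) into $O(1+r)$ segments of length at most $1$. Applying regularity on each gives
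\begin{equation}\label{eq:far}
|E(p)-E(p')|\lesssim B(1+r).
\end{equation}
If $r$ is at most a small constant, we have the sharper bounds
\begin{equation}\label{eq:near}
|E(p')-T_p(\Psi(p'))|\lesssim Br^2+\tau,\qquad\|q(p)-q(p')\|\lesssim Br+\tau.
\end{equation}
The first follows from regularity and Lemma~\ref{lem:geometry}(e). For the second, work in coordinates that are orthonormal for $\|\cdot\|_p$. Let $P$ be the matrix of $\dd\Psi$ along the segment from $p$ to $p'$. Then $q=(P^+)^\top\Gamma$, where $P^+$ is the pseudoinverse. By Lemma~\ref{lem:geometry}(a,e), the least singular value of $P$ is at least $c$, and its derivative along the segment satisfies $\|\dot P\|\lesssim r$. The derivative of $P^+$ is
\[
-P^+\dot PP^++(P^\top P)^{-1}\dot P^\top(I-PP^+),
\]
which has norm $O(r)$. Combined with the regularity of $\Gamma$, this proves the second bound.

Now fix $w$, and let $s=\max\{\|w-\Psi(p)\|,\|w-\Psi(p')\|\}$, so that $r\le2s$. We have
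\[
T_p(w)-T_{p'}(w)=T_p(\Psi(p'))-E(p')+\ip{q(p)-q(p')}{w-\Psi(p')}.
\]
If $s$ is at most a small constant, this is $O(Bs^2+\tau)$ by \eqref{eq:near}. Otherwise it is $O(B(1+s))=O(B\omega(s))$ by \eqref{eq:far}. So for suitable $K=CB$ and $\tau'=C\tau$,
\[
T_p-K\omega_p\le g^+:=\inf_{p'\in\Omega}\big(T_{p'}+K\omega_{p'}\big)+\tau'\qquad\text{for all }p.
\]
The function $g^+$ is $K$-semiconcave and $CB$-Lipschitz, and each $T_p-K\omega_p$ is $K$-semiconvex. Lemma~\ref{lem:insert} therefore gives a $CB$-Lipschitz, $K$-smooth function $g$ with $T_p-K\omega_p\le g\le g^+$.

For the gradient, these inequalities and smoothness imply, for every $u$,
\[
\ip{\nabla g(\Psi(p))}u-\tfrac K2\|u\|^2\le g(\Psi(p)+u)-g(\Psi(p))\le\ip{q(p)}u+\tfrac K2\|u\|^2+\tau'.
\]
Optimizing over $u$ gives $\|\nabla g(\Psi(p))-q(p)\|\le2\sqrt{K\tau'}$.
\end{proof}

The function $g+\frac K2\|\cdot\|^2$ is the convex biconjugate of $g^+ +\frac K2\|\cdot\|^2$. For our energies, which are continuous in $p$ along with their slopes, all the extrema in this formula can be taken over countable dense sets. So $g$ depends measurably on the example.

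\subsection{Completing the proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
To a regular pair we assign the function $AU+g$. Here $g$ comes from Lemma~\ref{lem:extend}, and $A=C'B\Lambda^3/\eta$ for a large universal constant $C'$. The Lipschitz and smoothness bounds are immediate.

Write $\bar g$ and $\bar q$ for the means of $g$ and $q$, so that $F=AU+\bar g$. The conclusions of Lemma~\ref{lem:extend} are preserved by averaging. Since $q$ is linear in $\Gamma$, we also have $\|\bar q(p)\|\lesssim B_0\lesssim1$.

(i) Since $U$ vanishes on $\mathcal M$, we have $F(\Psi(p))\le\bar E(p)+C$. For any $w$, let $r=\operatorname{dist}(w,\mathcal M)$. Apply the lower bound of Lemma~\ref{lem:extend} at a nearest point:
\[
F(w)\ge\inf\bar E-Cr+(A-CB)\,\omega(r)\ge\inf\bar E-C.
\]

(ii) Suppose that $\|\nabla F(w)\|\le c\eta/\Lambda$, and let $u=\nabla U(w)$. Since $\bar g$ is $CB$-Lipschitz, $\|u\|\le(1+CB)/A$. For large $C'$, Lemma~\ref{lem:penalty} applies. Put $p=\pi(w)$, so that $\|w-\Psi(p)\|=\|u\|/2$. By the smoothness of $\bar g$ and Lemma~\ref{lem:extend},
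\begin{equation}\label{eq:balance}
\|Au+\bar q(p)\|\le c\eta/\Lambda+CB\|u\|+C\sqrt{B\tau}.
\end{equation}
Since $\|\bar q(p)\|\lesssim1$ and $A\ge2CB$, this improves our bound on $u$ to $\|u\|\lesssim1/A$. Substitute the improved bound back into \eqref{eq:balance}, and use the assumption on $\tau$. We obtain $\|Au+\bar q(p)\|\le c'\eta/\Lambda$, where $c'$ can be made as small as we like by the choice of constants.

Finally, for any $p'\in\Omega$, Lemmas~\ref{lem:penalty} and~\ref{lem:geometry}(a) give
\[
\bar\Gamma(p)[p'-p]=\ip{\bar q(p)}{\dd\Psi(p)[p'-p]}\ge\ip{Au+\bar q(p)}{\dd\Psi(p)[p'-p]}\ge-\eta\|p'-p\|_p.\qedhere
\]
\end{proof}

\section{Proofs of the main theorems}\label{app:theorems}

Apply Theorem~\ref{thm:main} to the address game, and let $f_0$ be the resulting loss. Composing a learning rule with $\hat x$ gives a rule for the game, to which Lemma~\ref{lem:game} applies. Since $\rho\lesssim(\sigma^2R)^3$, any integer $m\ge C\log(\sigma R)$ is allowed.

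For $a,\lambda>0$, define $f(w,z)=a\lambda f_0(w/\lambda,z)$. For universal constants $c_1\le1\le C_1$, this loss has the following properties.
\begin{enumerate}
\item[(P1)] Every $f(\cdot,z)$ is $C_1a\sigma m^4$-Lipschitz and $(C_1a\sigma m^4/\lambda)$-smooth.
\item[(P2)] For every learning rule with at most $10^{-9}\sigma^2R$ examples, there is a distribution with $F(0)-\inf F\le C_1a\lambda R$ under which its output is $c_1am^{-3}$-stationary with probability at most $1/20$.
\end{enumerate}
In both proofs we take $m=\lceil C\cL\rceil$ and $a=\eps m^3/c_1$, so that the tolerance in (P2) is $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Set
\[
\sigma=\frac G{C_1am^4},\qquad\lambda=\frac GL,\qquad R=\Big\lfloor\frac\Delta{C_1a\lambda}\Big\rfloor.
\]
The assumption on $\eps$ ensures that $\sigma\ge1$ and $R\ge2$. Also $\sigma\le G/\eps$ and $R\le\Delta L/\eps^2$, so our choice of $m$ is allowed. By (P1), the losses are $G$-Lipschitz and $L$-smooth. The suboptimality in (P2) is at most $\Delta$, and
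\[
\sigma^2R\gtrsim\frac{G^2}{\eps^2m^{14}}\cdot\frac{\Delta L}{\eps Gm^3}=\frac{\Delta LG}{\eps^3m^{17}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Set
\[
\sigma=1,\qquad G_0=C_1am^4,\qquad\lambda=\frac{G_0}L,\qquad R=\Big\lfloor\frac\Delta{C_1a\lambda}\Big\rfloor,\qquad\delta=\frac{G_0^2}{\nu^2}.
\]
The assumption on $\eps$ ensures that $R\ge2$ and $\delta\le1$. Also $R\le\Delta L/\eps^2$, so our choice of $m$ is allowed.

Following \cite{arjevani}, we make informative examples rare. Add a blank example with zero loss, and multiply every other loss by $1/\delta$. Draw from the original distribution with probability $\delta$, and return the blank example otherwise. The risk is unchanged, so it is $L$-smooth and has suboptimality at most $\Delta$. The gradient variance is at most $G_0^2/\delta=\nu^2$.

Suppose that $n\delta\le10^{-9}R/20$. By Markov's inequality, more than $10^{-9}R$ of the $n$ examples are non-blank with probability at most $1/20$. Outside this event, any rule for the new problem can be simulated with $\lfloor10^{-9}R\rfloor$ examples from the original distribution. By (P2), there is a distribution under which it succeeds with probability at most $1/20+1/20$. Finally,
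\[
\frac R\delta\gtrsim\frac{\Delta L}{\eps^2m^{10}}\cdot\frac{\nu^2}{\eps^2m^{14}}=\frac{\Delta L\nu^2}{\eps^4m^{24}}.\qedhere
\]
\end{proof}

\end{document}
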